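\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=16cm,textheight=22.6cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\TMC}{\operatorname{TMC}}
\newcommand{\LEX}{\operatorname{LEX}(C_{\max},\TMC)}
\newcommand{\J}{\mathcal J}
\newcommand{\bs}{\boldsymbol}

\title{Additive approximation for identical parallel machine scheduling
with assignment costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ jobs with processing times $p_j$ on $m$ identical machines,
where $m$ is part of the input and placing job $j$ on machine $M_i$ costs
$a_iw_j$. The minimum cost under a deadline $T$ can be matched in polynomial
time if the deadline may be exceeded by $p_{\max}$, or by $\varepsilon T$ for
a fixed $\varepsilon>0$. We ask whether an excess of $\varepsilon p_{\max}$
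is enough. It is when $w_j=p_j$, for which we give an algorithm with running
time $m^4(n+1)^{O(1/\varepsilon)}$. It is also enough for arbitrary weights
when the $a_i$ take a fixed number of values. In general, the task is
strongly NP-hard for every $\varepsilon<1/11$, even if
$|w_j-p_j|\le\gamma p_j$ for all jobs, where $\gamma>0$ is any constant.
The same results hold for minimizing the makespan under a cost budget. They
also hold for the lexicographic problem, where the hardness is proved for
unrestricted weights. Finally, unless $\mathrm{FPT}=\mathrm{W}[1]$, the
budget problem has no efficient polynomial-time approximation scheme, even
for $w_j=p_j$ and multiplicative error.

\vspace{2mm}\noindent\textbf{Keywords:} Scheduling; Machine assignment costs;
Additive approximation schemes; Submodular functions; Hardness of
approximation
\end{abstract}

\section{Introduction}

When machines of equal speed have different prices, a schedule is judged by
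both its length and its cost. A common model charges
\begin{equation}
    c_{ij}=a_iw_j+b_j
    \label{eq:cost}
\end{equation}
for processing job $j$ on machine $M_i$. In green manufacturing, the weight
$w_j$ equals the processing time $p_j$, so each machine is paid in proportion
to its load \citep{Li2016}. In the multiplicative model of \citet{Leung2012},
the weights are unrelated to the processing times.

Deciding whether a deadline $T$ can be met is NP-hard, so efficient algorithms
must be allowed to exceed it. Two bounds on the excess are known under which
nothing is lost in cost. \citet{Shmoys1993} exceed $T$ by at most the largest
processing time $p_{\max}$. For the costs \eqref{eq:cost}, \citet{Li2026}
exceeds $T$ by at most $\varepsilon T$. The second bound improves on the first
only when $T<p_{\max}/\varepsilon$, and so gives nothing new when all jobs are
short compared with the planning horizon.

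This paper asks whether the optimal cost can be attained with an excess of
$\varepsilon p_{\max}$, which would strengthen both bounds. The answer
separates the two models above, although they admit the same multiplicative
guarantee. It is positive for $w_j=p_j$. Unless $\mathrm P=\mathrm{NP}$, it is
negative once the weights may deviate from the processing times by any fixed
percentage.

\subsection{Problem definition}

There are $m$ identical machines $M_1,\ldots,M_m$ with cost coefficients
$0\le a_1\le\cdots\le a_m$, and a set $\J$ of $n$ jobs with processing times
$p_j>0$ and weights $w_j\ge0$. A schedule assigns each job to one machine. Its
makespan $C_{\max}$ is the largest machine load, and its total machine
assignment cost $\TMC$ is the sum of the costs \eqref{eq:cost}. The terms
$b_j$ add the same amount to every schedule, so we take $b_j=0$. We call the
costs \emph{load-proportional} if $w_j=p_j$ for all $j$.

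We study the three problems treated by \citet{Li2026}. The deadline problem
$P|C_{\max}\le T|\TMC$ minimizes the cost subject to a deadline. The budget
problem $P|\TMC\le\widehat U|C_{\max}$ minimizes the makespan subject to a
budget. The lexicographic problem $\LEX$ minimizes the makespan first and the
cost second. In each case we allow an error of $\varepsilon p_{\max}$ in the
makespan and no error in the cost.

\subsection{Related work}

\paragraph{Structured assignment costs.}
For the budget problem with load-proportional costs, \citet{Li2016} and
\citet{Jiang2023} gave constant-factor algorithms, and \citet{LiOu2024} gave a
polynomial-time approximation scheme (PTAS). \citet{Lee2014} gave
constant-factor algorithms for the lexicographic problem. \citet{Li2026}
obtained a factor $1+\varepsilon$ in the makespan, with no loss in cost, for
all three problems and arbitrary weights. The exponent of the running time is
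$O(\varepsilon^{-1}\log(2/\varepsilon))$.

\paragraph{General assignment costs.}
The bound $T+p_{\max}$ of \citet{Shmoys1993} holds for every cost matrix.
Arbitrary costs can forbid individual assignments, so for such costs an
excess of $\varepsilon p_{\max}$ with $\varepsilon<1/2$ is NP-hard to achieve
\citep{Lenstra1990}. Multiplicative schemes are known for a fixed number of
machines \citep{Angel2001}.

\paragraph{Additive approximation schemes.}
\citet{Buchem2021} introduced additive schemes for load balancing. For
identical machines without costs, they achieved error $\varepsilon p_{\max}$
in time $m^2n^{O(1/\varepsilon)}$. \citet{Jansen2026} obtained the same error
in time $2^{2^{O(1/\varepsilon)}}$ times a polynomial in the input length.
\citet{Brinkop2026} gave additive schemes for a fixed number of unrelated
machines and discussed assignment costs in that setting.

\paragraph{Relation to the present work.}
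The algorithm of \citet{Li2026} rounds processing times, and the rounding
errors on a machine add up to a multiple of $T$ rather than of $p_{\max}$.
The schemes of \citet{Buchem2021} and \citet{Jansen2026} end with a local
search that moves load between machines without regard to price. On the
negative side, the reduction of \citet{Lenstra1990} creates a constant
multiplicative gap. By \citet{Li2026}, no such gap is hard for the costs
\eqref{eq:cost}. A hardness proof must therefore use instances in which
$T/p_{\max}$ is unbounded.

We use the algorithm of \citet{Buchem2021} as a subroutine and adapt their
exchange argument. The cost comparison and the search over deadlines follow
\citet{LiOu2024} and \citet{Li2026}. Other borrowed ideas are credited where
they appear.

\subsection{Our contributions}

For load-proportional costs, we give an additive approximation scheme for
each of the three problems (Theorem~\ref{thm:proportional}). It strengthens
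the guarantee of \citet{LiOu2024} and extends the makespan scheme of
\citet{Buchem2021} to machines with prices. The main step divides a
near-optimal schedule into blocks. Each block takes consecutive jobs from
every size class, and at most one of its machines finishes before $T$. The
cost can then be bounded without knowing the individual loads.

We also give additive schemes for arbitrary weights when the coefficients
$a_i$ take a fixed number of values (Theorem~\ref{thm:types}).

Our main result shows that these two restrictions cannot both be dropped.
For every $\varepsilon<1/11$, attaining error $\varepsilon p_{\max}$ is
strongly NP-hard in all three problems (Theorem~\ref{thm:hard}). For the
deadline and budget problems, this holds even if $|w_j-p_j|\le\gamma p_j$ for
all $j$ and $a_m\le(1+\gamma)a_1$, for any fixed $\gamma>0$. Thus, unless
$\mathrm P=\mathrm{NP}$, the excess $p_{\max}$ of \citet{Shmoys1993} is
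optimal up to a constant factor already for cost matrices of rank one.

The same construction shows that, unless $\mathrm{FPT}=\mathrm W[1]$, the
budget problem with load-proportional costs has no efficient PTAS
(Theorem~\ref{thm:eptas}). Under that assumption, the exponent must grow with
$1/\varepsilon$ in our scheme for these costs and in the schemes of
\citet{LiOu2024} and \citet{Li2026}.

Section~\ref{sec:prelim} collects notation and tools.
Sections~\ref{sec:proportional} and~\ref{sec:types} contain the algorithms,
and Sections~\ref{sec:hard} and~\ref{sec:eptas} contain the lower bounds.
Section~\ref{sec:conclusion} lists the cases that remain open.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Schedules and optimal values.}
Write $[k]=\{1,\ldots,k\}$. For a vector $x$ and an index set $S$, let
$x(S)=\sum_{i\in S}x_i$. The total processing time and total weight of
$A\subseteq\J$ are $P(A)$ and $W(A)$. A schedule is written
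$\sigma=(B_1,\ldots,B_m)$, where $B_i$ is the set of jobs on $M_i$, and
\[
    C_{\max}(\sigma)=\max_iP(B_i),\qquad Z(\sigma)=\sum_ia_iW(B_i).
\]
Let $\mathcal F(T)$ be the set of schedules with makespan at most $T$, and let
$Z^*(T)$ be their minimum cost. Let $C^*$ be the minimum makespan, and let
$C^*(\widehat U)$ be the minimum makespan at cost at most $\widehat U$. All
data are rational, $|I|$ denotes the input length, and running times count
arithmetic operations.

\paragraph{Approximation guarantees.}
An algorithm has \emph{error $\varepsilon p_{\max}$} if, on every feasible
instance, it returns a schedule $\sigma$ with
\[
\begin{array}{lll}
 C_{\max}(\sigma)\le T+\varepsilon p_{\max}, & Z(\sigma)\le Z^*(T)
   & \text{(deadline problem)},\\
 C_{\max}(\sigma)\le C^*(\widehat U)+\varepsilon p_{\max},
   & Z(\sigma)\le\widehat U & \text{(budget problem)},\\
 C_{\max}(\sigma)\le C^*+\varepsilon p_{\max}, & Z(\sigma)\le Z^*(C^*)
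   & \text{(lexicographic problem)}.
\end{array}
\]
An \emph{additive scheme} provides a polynomial-time algorithm of this kind for
each fixed $\varepsilon\in(0,1]$. Every makespan is at least $p_{\max}$, so
these guarantees imply the multiplicative ones. The following lemma is the
additive form of the search procedures in Sections~4 and~5 of \citet{Li2026}.
It holds for any cost matrix.

\begin{lemma}
\label{lem:search}
The budget and lexicographic problems can be solved with error
$\varepsilon p_{\max}$ by $O(n/\varepsilon)$ calls to an algorithm with error
$\varepsilon p_{\max}/3$ for the deadline problem on the same machines and
jobs.
\end{lemma}

\begin{proof}
Let $\Delta=\varepsilon p_{\max}/3$. Call the algorithm with the deadlines
$r\Delta$ for $r=1,\ldots,\lceil3n/\varepsilon\rceil$, and retain an output
only if its makespan is at most $(r+1)\Delta$. The first call with
$r\Delta\ge C^*(\widehat U)$ gives a retained schedule within the budget.
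Hence the first retained schedule within the budget has makespan at most
$C^*(\widehat U)+2\Delta$.

Similarly, the first retained schedule has a makespan $\widehat T$ in
$[C^*,C^*+2\Delta]$. One more call with deadline $\widehat T$ gives makespan
at most $C^*+3\Delta$ and cost at most $Z^*(\widehat T)\le Z^*(C^*)$.
\end{proof}

\paragraph{Two known results.}
The first result follows from summation by parts.

\begin{lemma}[{\citealp{LiOu2024}; \citealp[Lemma~1]{Li2026}}]
\label{lem:prefix}
Let $a_1\le\cdots\le a_m$, and let $x,y\in\mathbb R^m$ satisfy
$x([i])\ge y([i])$ for all $i\in[m]$, with equality for $i=m$. Then
$\sum_ia_ix_i\le\sum_ia_iy_i$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem~12 of the arXiv version]{Buchem2021}}]
\label{lem:target}
Suppose that each machine $M_i$ has a target interval $[\ell_i,u_i]$ and that
at most two distinct intervals occur. For every positive integer $K$, in time
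$m^3(n+1)^{O(K)}$ one can either find a schedule with loads in
$[\ell_i-p_{\max}/K,\,u_i+p_{\max}/K]$ or correctly report that no schedule
has all loads in $[\ell_i,u_i]$.
\end{lemma}

\paragraph{Exchanging jobs of similar length.}
Suppose that a set of jobs is divided into classes, and that processing times
within a class differ by at most $\delta$. For a set $G$ of machines, fix how
many jobs of each class each machine receives. Call the assignments with these
numbers \emph{admissible}. The next lemma is an existence form of the local
search of \citet{Buchem2021}. We prove it in the form that we need.

\begin{lemma}
\label{lem:exchange}
Let $\ell_i\le u_i$ for $i\in G$. Suppose that, for every $S\subseteq G$, some
admissible assignment gives $S$ a total load of at least $\ell(S)$, and some
admissible assignment gives $S$ a total load of at most $u(S)$. Then there is
an admissible assignment whose loads satisfy
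$L_i\in[\ell_i-\delta,u_i+\delta]$ for all $i\in G$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the sum over $i\in G$ of the distance from $L_i$ to
$[\ell_i-\delta,u_i+\delta]$, and suppose that its minimum is positive. The
argument below does not use the signs of the processing times. After negating
all processing times and intervals if necessary, we may therefore assume that
some minimizer has $L_{i_0}>u_{i_0}+\delta$ for some $i_0$.

Draw an arc from $i$ to $i'$ if $M_i$ holds a job that is longer than a job of
the same class on $M_{i'}$. Let $D_h$ be the set of machines at distance $h$
from $i_0$. Among the minimizers with $L_{i_0}>u_{i_0}+\delta$, choose one for
which $(L(D_0),L(D_1),\ldots)$ is lexicographically smallest.

The machines reachable from $i_0$ hold the shortest jobs of every class, so
their total load is as small as possible. By hypothesis, one of them has
$L_{i'}\le u_{i'}$. Choose such an $i'\in D_h$ with $h\ge1$ minimal, and an arc
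to it from some $i\in D_{h-1}$. Then $L_i>u_i$. Exchange the jobs $j$ on $M_i$
and $j'$ on $M_{i'}$ that define this arc. The load of $M_{i'}$ rises to at
most $u_{i'}+\delta$, and the load of $M_i$ falls but stays above
$\ell_i-\delta$. Thus $\Phi$ does not increase. It decreases if $h=1$, so
$h\ge2$.

No machine in $D_0,\ldots,D_{h-2}$ had an arc to $i'$, so none of them holds a
job of this class that is longer than $j'$. Hence the exchange does not change
the arcs leaving these machines, and $D_0,\ldots,D_{h-1}$ remain the same. The
loads of $D_0,\ldots,D_{h-2}$ are unchanged and $L(D_{h-1})$ decreases. This
contradicts the choice of the assignment.
\end{proof}

\section{An additive scheme for load-proportional costs}
\label{sec:proportional}

In this section $w_j=p_j$. We fix a deadline $T>0$ and
$0<\varepsilon\le1$, and set
\[
    K=\lceil4/\varepsilon\rceil,\qquad\delta=p_{\max}/K.
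\]

\subsection{Classes and blocks}
\label{subsec:blocks}

For $t\in[K]$, let $\J_t=\{j:(t-1)\delta<p_j\le t\delta\}$ and $N_t=|\J_t|$.
List each class in non-increasing order of processing time, and let $F_t(x)$
be the total processing time of the first $x$ jobs of $\J_t$. The function
$F_t$ is concave. For integer vectors
$\bs0\le\bs y\le\bs z\le\bs N=(N_1,\ldots,N_K)$, let $A(\bs y,\bs z)$ consist
of the jobs in positions $y_t+1,\ldots,z_t$ of each list.

A \emph{block} is a triple $(\bs y,\bs z,s)$ with $0\le s<m$. It represents
the task of distributing $A(\bs y,\bs z)$ over $s$ \emph{followers} and one
\emph{leader}. The block is \emph{good} if this can be done with every
follower load in $[T+\delta,T+3\delta]$ and the leader load in
$[0,T+3\delta]$.

We apply Lemma~\ref{lem:target} to each block with these two intervals. If an
assignment is returned, we store it and call the block \emph{accepted}. A
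block without jobs is accepted exactly when $s=0$. Every good block is
accepted. In a stored assignment, all loads are at most $T+4\delta$ and all
follower loads are at least $T$.

\subsection{Dynamic programming}

The machines are considered in the order $M_1,\ldots,M_m$. Each machine either
waits to become a follower or leads a block whose followers are already
waiting. A state $(i,\bs z,r)$ records that $i$ machines have been considered,
the jobs $A(\bs0,\bs z)$ have been assigned, and $r$ machines are waiting,
where $0\le r\le i\le m$. The states form an acyclic graph with two kinds of
arcs:
\begin{align*}
 (i-1,\bs z,r)&\longrightarrow(i,\bs z,r+1)
   &&\text{of length }a_iT,\\
 (i-1,\bs y,r+s)&\longrightarrow(i,\bs z,r)
   &&\text{of length }a_i\bigl(P(A(\bs y,\bs z))-sT\bigr).
\end{align*}
An arc of the second kind is present only if $(\bs y,\bs z,s)$ is accepted. A
path is \emph{complete} if it leads from $(0,\bs0,0)$ to $(m,\bs N,0)$.

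\begin{lemma}
\label{lem:path}
Every complete path yields a schedule with makespan at most $T+4\delta$ and
cost at most the length of the path.
\end{lemma}

\begin{proof}
At each arc of the second kind, use the stored assignment with $M_i$ as leader
and any $s$ waiting machines as followers. Every job and every machine belongs
to exactly one block, so we obtain a schedule with the stated makespan. Let
$G$ be the set of followers of the leader $M_i$, and let $L_k$ denote their
loads. Since $a_k\le a_i$ and $L_k\ge T$ for $k\in G$, the cost of this block
is
\[
 \sum_{k\in G}a_kL_k+a_i\bigl(P(A(\bs y,\bs z))-L(G)\bigr)
 \le\sum_{k\in G}a_kT+a_i\bigl(P(A(\bs y,\bs z))-sT\bigr).
\]
The right-hand sides add up to the length of the path.
\end{proof}

\subsection{Decomposing a feasible schedule}

The chain of sets in the next proof comes from the greedy algorithm for a
polymatroid intersected with a box \citep{Edmonds1970}. The proof itself uses
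only submodularity.

\begin{lemma}
\label{lem:decomposition}
For every $\sigma=(B_1,\ldots,B_m)\in\mathcal F(T)$, there is a complete path
of length at most $Z(\sigma)$.
\end{lemma}

\begin{proof}
For $S\subseteq[m]$, let $q_t(S)$ be the number of jobs of $\J_t$ that
$\sigma$ assigns to $S$, and let $\bs q(S)$ be the vector of these numbers.
Set $H=T+2\delta$ and
\[
    f(S)=\sum_{t=1}^KF_t(q_t(S)),\qquad g(S)=f(S)-H|S|.
\]
Both functions are submodular because each $F_t$ is concave. Moreover,
\begin{equation}
    f(S)\ge\sum_{k\in S}P(B_k).
    \label{eq:f}
\end{equation}

For $i=0,\ldots,m$, let $S_i$ be a minimizer of $g$ over the subsets of $[i]$
that has maximum cardinality. Since $g(S_{i-1}\cap S_i)\ge g(S_{i-1})$,
submodularity gives $g(S_{i-1}\cup S_i)\le g(S_i)$. Hence
$S_{i-1}\subseteq S_i$. If $i\notin S_i$, then $S_i$ is also a minimizer over
$[i-1]$, so $S_i=S_{i-1}$. For $S\ne[m]$, inequality \eqref{eq:f} gives
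\[
    g(S)\ge P(\J)-T(m-|S|)-H|S|>P(\J)-Hm=g([m]).
\]
Therefore $S_m=[m]$.

We claim that the states $(i,\bs q(S_i),i-|S_i|)$ form a complete path. If
$S_i=S_{i-1}$, the required arc is of the first kind. Otherwise, let
$G=S_i\setminus S_{i-1}$, which contains $i$. We show that the block
$(\bs q(S_{i-1}),\bs q(S_i),|G|-1)$ is good.

Assign the jobs of this block to $G$ so that each machine receives as many
jobs from each class as in $\sigma$. The largest load that a set
$X\subseteq G$ can receive in this way is $f(S_{i-1}\cup X)-f(S_{i-1})$.
Define targets
\[
    x_k=H\quad(k\in G\setminus\{i\}),\qquad
    x_i=H+g(S_i)-g(S_{i-1})\le H.
\]
If $i\notin X$, then $g(S_{i-1}\cup X)\ge g(S_{i-1})$. If $i\in X$, then
$g(S_{i-1}\cup X)\ge g(S_i)$. In both cases,
\[
    f(S_{i-1}\cup X)-f(S_{i-1})\ge x(X),
\]
with equality for $X=G$. Passing to complements in $G$ shows that the smallest
load that $X$ can receive is at most $x(X)$. Lemma~\ref{lem:exchange} with
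$\ell=u=x$ now gives loads in $[T+\delta,T+3\delta]$ on $G\setminus\{i\}$ and
load at most $T+3\delta$ on $M_i$. This proves the claim.

Write the length of the $i$th arc as $a_iy_i$. Induction on $i$ and
\eqref{eq:f} give
\[
    y([i])=f(S_i)+(i-|S_i|)T\ge\sum_{k=1}^iP(B_k),
\]
with equality for $i=m$. By Lemma~\ref{lem:prefix},
$\sum_ia_iy_i\le Z(\sigma)$.
\end{proof}

\subsection{The algorithm and its analysis}

\begin{description}
\item[Algorithm $\mathcal A_1$.]
\item[Input:] An instance with load-proportional costs, a deadline $T$, and
  $0<\varepsilon\le1$.
\item[Output:] A schedule, or $\mathrm{FAIL}$.
\item[Step 1.] Form and sort the classes $\J_1,\ldots,\J_K$.
\item[Step 2.] Determine the accepted blocks and store their assignments.
\item[Step 3.] Find a shortest complete path and return the schedule given by
  Lemma~\ref{lem:path}. If there is no complete path, return $\mathrm{FAIL}$.
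\end{description}

\begin{theorem}
\label{thm:proportional}
For load-proportional costs, algorithm $\mathcal A_1$ solves
$P|C_{\max}\le T|\TMC$ with error $\varepsilon p_{\max}$ in time
$m^4(n+1)^{O(1/\varepsilon)}$. For these costs, the same error and running
time are achievable for $P|\TMC\le\widehat U|C_{\max}$ and $\LEX$.
\end{theorem}

\begin{proof}
If $\mathcal F(T)\ne\varnothing$, Lemmas~\ref{lem:path}
and~\ref{lem:decomposition} show that the output has cost at most $Z^*(T)$ and
makespan at most $T+4\delta\le T+\varepsilon p_{\max}$. There are at most
$m(n+1)^{2K}$ blocks, each handled in time $m^3(n+1)^{O(K)}$, and the graph
has $O(m^3(n+1)^{2K})$ arcs. Lemma~\ref{lem:search} gives the other two
results.
\end{proof}

\section{An additive scheme for a fixed number of cost coefficients}
\label{sec:types}

We now allow any cost matrix in which the machines fall into $\tau$
\emph{types} and $c_{ij}$ depends only on $j$ and the type of $M_i$. This
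includes the costs \eqref{eq:cost} with $\tau$ distinct coefficients. The cost
is determined by the distribution of the jobs among the types. We show that a
constant number of counts and sums suffices to certify that a distribution is
nearly feasible. The averaging step is the parity argument of
\citet{Eisenbrand2006}, as applied by \citet{Buchem2021}.

\begin{theorem}
\label{thm:types}
For every fixed number $\tau$ of machine types, each of the three problems has
an additive scheme.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:search}, it suffices to treat the deadline problem. Take
$K$, $\delta$, and the sorted classes from Section~\ref{sec:proportional}.
Round each processing time up to a multiple of $\delta/n$, and use the rounded
times from now on. The classes and $p_{\max}$ do not change, and a schedule
attaining $Z^*(T)$ now has loads at most $T'=T+\delta$.

Let $G$ be the set of machines of one type, and let $A$ be the set of jobs
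that this schedule assigns to $G$. Let $\Psi_t^A(x)$ be the total processing
time of the $x$ shortest jobs in $A\cap\J_t$. This function is convex.
Consider vectors $\bs q_i\in\mathbb Z_{\ge0}^K$, $i\in G$, that sum to the
class counts of $A$. With $q_t(S)=\sum_{i\in S}q_{i,t}$, call them
\emph{valid} if
\[
    g_A(S)=\sum_{t=1}^K\Psi_t^A(q_t(S))-T'|S|\le0
    \qquad\text{for all }S\subseteq G.
\]
The counts of the optimal schedule are valid. If two vectors agree modulo
$2$, replacing both by their average preserves validity, by convexity. A valid
family that minimizes $\sum_i\|\bs q_i\|_2^2$ therefore has at most $2^K$
distinct vectors. Fix such a family, group the machines with equal vectors,
and let $\mathcal U$ be the family of all unions of groups. Then
$|\mathcal U|\le2^{2^K}$.

For each type, each $S\in\mathcal U$, and each $t$, cut the list $\J_t$ at a
position that has exactly $q_t(S)$ jobs of $A$ on the side of the shorter
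jobs. This makes at most $\tau K2^{2^K}$ cuts. The \emph{record} of a
distribution lists, for each type and each resulting segment, the number and
total processing time of the jobs of the segment given to that type.

Suppose that another distribution has the same record as the optimal one and
gives the set $A'$ to $G$. Then $g_{A'}(S)=g_A(S)\le0$ for $S\in\mathcal U$.
The function $g_{A'}$ is supermodular, so it has a unique maximizer that is
maximal under inclusion. This maximizer is invariant under permutations within
the groups and hence lies in $\mathcal U$. Thus $g_{A'}\le0$ on all subsets of
$G$. By Lemma~\ref{lem:exchange} with the intervals $[0,T']$, the set $A'$ can
be scheduled on $G$ with loads at most $T'+\delta$.

The algorithm tries all sets of at most $\tau K2^{2^K}$ cuts. For each, a
record has a constant number of entries, and each entry takes at most $n^2K+1$
values. Records and costs are sums over the jobs. Dynamic programming over the
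jobs therefore finds a cheapest distribution for every attainable record in
polynomial time. For each of these distributions, apply Lemma~\ref{lem:target}
to every type with the interval $[0,T'+\delta]$, and return the cheapest
complete schedule found. Its makespan is at most $T+3\delta$. For the cuts and
the record constructed above, all calls succeed and the cost is at most
$Z^*(T)$.
\end{proof}

Suppose that $a_1>0$ and that $a_m/a_1$ is bounded by a constant. Rounding
each $a_i/a_1$ up to a power of $1+\varepsilon$ leaves a fixed number of
types. For arbitrary weights, Theorem~\ref{thm:types} then gives makespan at
most $T+\varepsilon p_{\max}$ at cost at most $(1+\varepsilon)Z^*(T)$. The
next section shows that, unless $\mathrm P=\mathrm{NP}$, this loss in cost
cannot be avoided for $\varepsilon<1/11$.

\section{Hardness for nearly proportional weights}
\label{sec:hard}

The reduction uses cheap machines called \emph{selectors} and expensive
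machines called \emph{stores}. Selector loads are essentially integral, so an
excess below one unit is of no use to a selector. Long runs of selectors are
forced to make a common binary choice, which determines which store is
relieved of a large amount of work. A store can use the permitted excess, but
what it gains is negligible compared with that amount.

\subsection{An orientation problem}

An instance of \textsc{Ordered Orientation} has vertices $v\in[V]$ with
integer demands $d_v\ge0$, and edges $e\in[E]$ with integer weights $u_e\ge1$,
where $\sum_vd_v=\sum_eu_e$. Edge $e$ has ends $\alpha_0(e)$ and
$\alpha_1(e)$, and both functions $\alpha_0$ and $\alpha_1$ are non-decreasing.
A solution is a vector $x\in\{0,1\}^E$ with
\[
    \sum_{e:\,\alpha_{x_e}(e)=v}u_e=d_v\qquad\text{for all }v\in[V].
\]
The following proof replaces a crossing of two edges of different weights by a
vertex, a device known from planar all-or-nothing flow problems
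\citep{Garg2001,BJansen2023}.

\begin{lemma}
\label{lem:orientation}
\textsc{Ordered Orientation} is NP-hard when all numbers are written in unary.
\end{lemma}

\begin{proof}
Regard $e$ as an arc from $\alpha_0(e)$ to $\alpha_1(e)$ that carries the flow
$u_ex_e$. The condition at $v$ then prescribes the net inflow
$d_v-\sum_{e:\alpha_0(e)=v}u_e$.

The problem \textsc{3-Partition} is strongly NP-hard for distinct integers
\citep{Hulett2008}. Adding a large common number to all of them forces sets of
equal sum to have equal cardinality. It is therefore strongly NP-hard to
decide whether distinct positive integers $s_1,\ldots,s_r$ with sum $B\Omega$
can be divided into $B$ sets of sum $\Omega$.

Create a \emph{wire} of weight $s_j$ for each $(j,b)\in[r]\times[B]$. Begin
with the wires sorted by $j$ and then by $b$. Use bubble sort to rearrange
them by $b$ and then by $j$. Each step transposes two adjacent wires with
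different $j$, and hence with different weights. For each order in this
sequence, create a layer with one arc per wire. Between consecutive layers,
every wire passes through a vertex of its own, except that the two transposed
wires share one vertex. All these vertices have net inflow zero. In the first
layer, the wires of item $j$ start at a common vertex with net inflow $-s_j$.
In the last layer, the wires with index $b$ end at a common vertex with net
inflow $\Omega$.

Number the arcs and the vertices layer by layer, following the order of the
wires. Then $\alpha_0$ and $\alpha_1$ are non-decreasing. The resulting
demands are nonnegative and sum to $\sum_eu_e$. For distinct positive $s,s'$,
the numbers $0,s,s',s+s'$ are distinct. Conservation of flow therefore forces
$x$ to be constant along each wire. The conditions at the two ends say that
each item selects one set and that each set has sum $\Omega$.
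\end{proof}

\subsection{Switches}
\label{subsec:switch}

We describe the gadget with parameters, since it is used again in
Section~\ref{sec:eptas}. Every job has a positive integer \emph{nominal size}
$\pi_j$, and the nominal load of $M_i$ is $\pi(B_i)$. Let $R\ge1$ and $k\ge3$
be integers, and set
\[
    T_0=k(R+1)+R.
\]

The selectors $M_1,\ldots,M_\mu$ are divided into \emph{switches}, each
consisting of at least two consecutive machines. An index $i$ is \emph{inner}
if $M_i$ and $M_{i+1}$ belong to the same switch. Each selector has two
nonnegative integer \emph{gaps} $(r_i^0,r_i^1)$. Let $\psi_0=0$ and
$\psi_i=\psi_{i-1}+r_i^1-r_i^0$. We require, for $i\in[\mu]$,
\begin{equation}
 \psi_i>0\ \text{ if $i$ is inner},\qquad
 \psi_i=0\ \text{ otherwise},\qquad r_i^0+\psi_i\le R.
 \label{eq:gaps}
\end{equation}

The \emph{control jobs} and their \emph{ranks} $h_j$ are as follows.
\begin{itemize}
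\item Each inner index $i$ has a \emph{pair}, consisting of a short job of
 nominal size $R+1$ and a long job of nominal size $R+1+\psi_i$. Both have rank
 $2(\mu-i)+1$.
\item Each selector $M_i$ has \emph{private jobs} of rank $2(\mu-i)+2$. Their
 number is $k$ minus the number of inner indices among $i-1$ and $i$. One has
 nominal size $2R+1-r_i^0-\psi_i$, and the others have nominal size $R+1$.
\end{itemize}
In each switch, set $h_j'=1$ for the short job of the first pair and the long
job of the last pair. All other control jobs have $h_j'=0$. The remaining jobs
are \emph{fill jobs} and have $h_j=h_j'=0$. Whenever $i-1$ and $i$ are both
inner, we require that
\begin{equation}
 \pi(A)\ne r_i^0-\psi_{i-1}\qquad\text{for every set $A$ of fill jobs}.
 \label{eq:forbidden}
\end{equation}

A schedule is \emph{regular} if every selector has nominal load $T_0$ and
holds its private jobs, and every switch $e$ has a \emph{state}
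$x_e\in\{0,1\}$ with the following property: for each inner index $i$ of the
switch, the long job is on $M_{i+x_e}$ and the short job is on $M_{i+1-x_e}$.
With this placement, the control jobs leave a nominal space of exactly
$r_i^{x_e}$ for fill jobs on each selector $M_i$ of the switch.

Let $\kappa_1>\cdots>\kappa_\mu>0$ be integers that are consecutive within
each switch, and let $\kappa_i=0$ for $i>\mu$. For a schedule and a vector $y$
indexed by the jobs, write $\langle y\rangle=\sum_i\kappa_iy(B_i)$. The symbol
$\preceq$ denotes the lexicographic order.

\begin{lemma}
\label{lem:switch}
One can compute integers $\Gamma_0,\Gamma_1,\Gamma_2$ in polynomial time such
that every schedule with nominal selector loads at most $T_0$ satisfies
\[
 (\langle\pi\rangle,\langle h\rangle,\langle h'\rangle)
 \preceq(\Gamma_0,\Gamma_1,\Gamma_2),
\]
with equality if and only if the schedule is regular.
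\end{lemma}

\begin{proof}
Let $\Gamma_0=T_0\sum_i\kappa_i$. Let $\Gamma_1$ and $\Gamma_2$ be the values
of $\langle h\rangle$ and $\langle h'\rangle$ when the control jobs are placed
with all states equal to $0$. Clearly $\langle\pi\rangle\le\Gamma_0$, with
equality exactly when every selector has nominal load $T_0$. Assume that this
holds.

Control jobs have nominal size at least $R+1$, and $T_0<(k+1)(R+1)$. Thus a
selector holds at most $k$ of them. In the identity
\[
 \langle h\rangle=\sum_{i=1}^{\mu}(\kappa_i-\kappa_{i+1})\,
 h(B_1\cup\cdots\cup B_i),
\]
the $i$th term is therefore largest exactly when $M_1,\ldots,M_i$ hold $ki$
control jobs of largest rank. These are their private jobs, all pairs with
index below $i$, and one job of pair $i$ if $i$ is inner. Hence
$\langle h\rangle\le\Gamma_1$, with equality exactly when each selector holds
its private jobs and each pair $i$ is split between $M_i$ and $M_{i+1}$.
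Assume this as well.

Let the long job of pair $i$ be on $M_{i+\xi_i}$, and put $\xi_i=0$ if $i$ is
not inner. The fill jobs on $M_i$ have total nominal size
\[
    r_i^0+\psi_i\xi_i-\psi_{i-1}\xi_{i-1}.
\]
By \eqref{eq:forbidden}, consecutive inner indices cannot have
$(\xi_{i-1},\xi_i)=(1,0)$. Thus $\xi$ is non-decreasing along the inner
indices of each switch. If $i(e)$ and $i'(e)$ are the first and last inner
indices of switch $e$, then
\[
 \langle h'\rangle=\Gamma_2-\sum_e(\xi_{i'(e)}-\xi_{i(e)})\le\Gamma_2.
\]
Equality holds exactly when $\xi$ is constant on the inner indices of every
switch.
\end{proof}

The next lemma expresses a lexicographic comparison by a single budget.

\begin{lemma}
\label{lem:lex}
Let $z_0,\ldots,z_6$ and $z_0^\circ,\ldots,z_3^\circ$ be integers of absolute
value at most $D$, where $D\ge1$, and let $0<\theta\le1/(10D)$. Then
\[
 \sum_{s=0}^6\theta^sz_s\le\sum_{s=0}^3\theta^sz_s^\circ+\frac{\theta^3}2
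 \quad\Longleftrightarrow\quad
 (z_0,\ldots,z_3)\preceq(z_0^\circ,\ldots,z_3^\circ).
\]
\end{lemma}

\begin{proof}
The terms with index greater than $s$ contribute at most
$2D\theta^{s+1}/(1-\theta)<\theta^s/4$ to the absolute difference of the two
sums. If the vectors first differ at an index $s\le3$, that index contributes
at least $\theta^s>\theta^s/4+\theta^3/2$ and decides the comparison. If the
vectors are equal, the sums differ by less than $\theta^3/4$.
\end{proof}

\subsection{The scheduling instance}

Fix a rational $\gamma\in(0,1]$ and an instance of \textsc{Ordered
Orientation} in unary. Let
\[
 \Lambda=\lceil4V/\gamma\rceil,\qquad N=\Lambda(3E+1)V^2,\qquad
 \rho_v=1+v/\Lambda\quad(v\in[V]).
\]
Note that $1<\rho_v\le1+\gamma/4$.

\paragraph{Machines.}
For $e=1,\ldots,E$ in this order, create a switch with the gaps
\[
 (2,3),\ (2,3),\
 \underbrace{(0,3),\ (4,0),\ (2,3)}_{\text{repeated }Nu_e-1\text{ times}},\
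 (2,0).
\]
The values of $\psi$ along the switch are $1,2$, then repetitions of $5,1,2$,
and finally $0$. In either state, the gaps sum to $6Nu_e$. There are
$\mu=3N\sum_eu_e$ selectors. Take $R=5$ and $k=\mu$, so that \eqref{eq:gaps}
holds and $T_0=6\mu+5$. Add one store $M_{\mu+v}$ for each vertex $v$.

\paragraph{Jobs and deadline.}
Control jobs have $p_j=\pi_j\le11$. Let $Q_v=2\lfloor T_0/(2\rho_v)\rfloor$.
Then $Q_v\ge3\mu\ge6Nd_v$ and
\begin{equation}
    T_0-2\rho_v<\rho_vQ_v\le T_0.
    \label{eq:Q}
\end{equation}
For each $v$, create fill jobs with \emph{label} $v$ of two kinds: $Q_v/2$
jobs of kind $0$ and nominal size $2$, and $2Nd_v$ jobs of kind $1$ and
nominal size $3$. A fill job with label $v$ has processing time
$p_j=\rho_v\pi_j$. Hence $p_{\max}\le11$. The deadline is
\[
    T=T_0+4V/\Lambda\le T_0+\gamma.
\]

When $i-1$ and $i$ are inner, $r_i^0-\psi_{i-1}\in\{1,-2,-1\}$, so
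\eqref{eq:forbidden} holds. The gaps in state $0$ lie in $\{0,2,4\}$, and
those in state $1$ lie in $\{0,3\}$. In a regular schedule, a switch in state
$t$ therefore receives only fill jobs of kind $t$.

In a regular schedule, we call a fill job with label $v$ \emph{well placed} if
it is on the store $M_{\mu+v}$ or on a switch $e$ with $\alpha_{x_e}(e)=v$.
Otherwise it is \emph{misplaced}. The following quantities are designed to
penalize misplaced jobs.

\paragraph{Penalties on the stores.}
Let $L=\mu(3E+1)^2$ and, for $v\in[V]$,
\[
 \lambda_v=2L\Lambda(V-v),\qquad \beta_v=Lv^2-\lambda_v,\qquad
 y_v=L(2Vv-v^2).
\]
Direct expansion gives
\begin{equation}
    \beta_{v'}+\lambda_{v'}\rho_v=y_v+L(v-v')^2\qquad(v,v'\in[V]).
    \label{eq:store}
\end{equation}

\paragraph{Penalties on the selectors.}
The intervals $[L/(3e+1),L/(3e)]$, $e\in[E]$, are disjoint and have length
greater than $\mu$. For the selectors of switch $e$, choose the $\kappa_i$ as
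consecutive decreasing integers in the $e$th interval. For $t\in\{0,1\}$, let
$n_t(v)=|\{e:\alpha_t(e)\le v\}|$, and define
\[
 \omega_t(1)=0,\qquad
 \omega_t(v+1)=\omega_t(v)+(2V-2v-1)(3n_t(v)+2)\quad(v<V).
\]
Put $\varphi_{i,t}(v)=\kappa_i\omega_t(v)-y_v$. For a selector $M_i$ of switch
$e$, we claim that
\begin{equation}
 \varphi_{i,t}(v)\ge\varphi_{i,t}(\alpha_t(e))+\frac L{3E+1}
 \qquad\text{for }v\ne\alpha_t(e).
 \label{eq:selector}
\end{equation}
Indeed,
\[
 \varphi_{i,t}(v+1)-\varphi_{i,t}(v)
 =(2V-2v-1)\bigl(\kappa_i(3n_t(v)+2)-L\bigr),
\]
and the first factor is at least $1$. We now use that $\alpha_t$ is
non-decreasing. If $v\ge\alpha_t(e)$, then $n_t(v)\ge e$, and the second factor
is at least $L/(3e+1)$. If $v<\alpha_t(e)$, then $n_t(v)\le e-1$, and the
second factor is at most $-L/(3e)$. This proves \eqref{eq:selector}.

\paragraph{Weights and cost coefficients.}
Let $\Phi_e^t=\sum_ir_i^t\varphi_{i,t}(\alpha_t(e))$, where the sum runs over
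the selectors of switch $e$. Define the integers
\[
 h_j''=\begin{cases}
 \pi_j\omega_t(v)&\text{if $j$ is a fill job of kind $t$ with label $v$},\\
 \Phi_e^1-\Phi_e^0&\text{if $j$ is the long job of the first pair of switch $e$},\\
 0&\text{otherwise}.
 \end{cases}
\]
The second case will cancel the difference in cost between the two states.
For a small $\theta>0$ chosen below, set
\begin{gather*}
 w_j=\pi_j+\theta h_j+\theta^2h_j'-\theta^3h_j'',\\
 a_i=L-\kappa_i\quad(i\in[\mu]),\qquad
 a_{\mu+v}=L+\theta^3\beta_v\quad(v\in[V]).
\end{gather*}
Every schedule then has cost $Z(\sigma)=LW(\J)+\sum_{s=0}^6\theta^sz_s$. The
$z_s$ are integers that depend on $\sigma$ but not on $\theta$, and
\begin{equation}
 (z_0,z_1,z_2)=-(\langle\pi\rangle,\langle h\rangle,\langle h'\rangle),
 \qquad z_3=\langle h''\rangle+\sum_v\beta_v\pi(B_{\mu+v}).
 \label{eq:coefficients}
\end{equation}

\begin{lemma}
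\label{lem:penalty}
There is an integer $C$, computable in polynomial time, such that every
regular schedule satisfies
\[
    z_3=C+\Delta-\sum_v\lambda_vP(B_{\mu+v}).
\]
Here $\Delta\ge LX/(3E+1)$, where $X$ is the total nominal size of the
misplaced jobs, and $\Delta=0$ if $X=0$.
\end{lemma}

\begin{proof}
Consider a fill job $j$ with label $v$. On the store $M_{\mu+v'}$, it
contributes
\[
    \beta_{v'}\pi_j=\pi_jy_v-\lambda_{v'}p_j+\pi_jL(v-v')^2
\]
to $z_3$, by \eqref{eq:store}. On a selector $M_i$ of a switch $e$ in state
$t$, it has kind $t$ and contributes
\[
 \pi_jy_v+\pi_j\varphi_{i,t}(\alpha_t(e))
 +\pi_j\bigl(\varphi_{i,t}(v)-\varphi_{i,t}(\alpha_t(e))\bigr).
\]
Let $\Delta$ be the sum of the last terms over all fill jobs. The last term is
zero for a well-placed job. It is at least $\pi_jL/(3E+1)$ for a misplaced
job, using \eqref{eq:selector} in the second case.

The sum of the terms $\pi_jy_v$ does not depend on the schedule. The middle
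terms add up to $-\lambda_{v'}P(B_{\mu+v'})$ on each store and to
$\Phi_e^0+x_e(\Phi_e^1-\Phi_e^0)$ on each switch. The control jobs of switch
$e$ contribute $(\kappa_{i(e)}-x_e)(\Phi_e^1-\Phi_e^0)$, where $i(e)$ is its
first index. The terms in $x_e$ cancel, and we let $C$ be the sum of the
remaining constants.
\end{proof}

\paragraph{The budget.}
Let $z_s^\circ=-\Gamma_s$ for $s=0,1,2$, and let
$z_3^\circ=C-\sum_v\lambda_v\rho_vQ_v$, which is an integer. Set
\[
    \widehat U=LW(\J)+\sum_{s=0}^3\theta^sz_s^\circ+\theta^3/2.
\]
The number of jobs and all integers defined above are polynomially bounded in
the size of the orientation instance. We can thus compute a polynomially
bounded $D$ that bounds all $|z_s^\circ|$ and, for every schedule, all
$|z_s|$. Choose a polynomially bounded integer $1/\theta\ge10D$ so large that
$|w_j-\pi_j|\le\gamma/2$ and $\theta^3|\beta_v|\le1/2$ for all $j$ and $v$.
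Then all weights are positive, $0<a_1<\cdots<a_m$, and
$|w_j-p_j|\le\gamma/2+\gamma\pi_j/4\le\gamma p_j$. By Lemma~\ref{lem:lex},
\begin{equation}
 Z(\sigma)\le\widehat U\quad\Longleftrightarrow\quad
 (z_0,\ldots,z_3)\preceq(z_0^\circ,\ldots,z_3^\circ).
 \label{eq:budget}
\end{equation}

\subsection{Analysis of the reduction}

\begin{lemma}
\label{lem:complete}
If the orientation instance has a solution, then some schedule has makespan at
most $T$ and cost at most $\widehat U$.
\end{lemma}

\begin{proof}
Let $x$ be a solution. Put switch $e$ in state $x_e$, and fill its gaps with
jobs of kind $x_e$ and label $\alpha_{x_e}(e)$. This uses jobs with label $v$
of total nominal size $6Nd_v$. Enough jobs are available, since each kind
alone has at least that total. The remaining jobs with label $v$ have nominal
size $Q_v$ in total, and we put them on $M_{\mu+v}$.

This store has load $\rho_vQ_v\le T_0$. Every gap is at most $4$, so each
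selector has load at most $T_0+4V/\Lambda=T$. The schedule is regular and has
no misplaced jobs. Lemmas~\ref{lem:switch} and~\ref{lem:penalty} give
$z_s=z_s^\circ$ for $s\le3$, and \eqref{eq:budget} gives the cost bound.
\end{proof}

\begin{lemma}
\label{lem:sound}
If some schedule has makespan less than $T_0+1$ and cost at most
$\widehat U$, then the orientation instance has a solution.
\end{lemma}

\begin{proof}
Nominal sizes are integers with $\pi_j\le p_j$, so all nominal loads are at
most $T_0$. By \eqref{eq:coefficients}, \eqref{eq:budget}, and
Lemma~\ref{lem:switch}, the schedule is regular and $z_3\le z_3^\circ$. By
\eqref{eq:Q}, $P(B_{\mu+v})-\rho_vQ_v<1+2\rho_v<4$. Since $\lambda_v\ge0$,
Lemma~\ref{lem:penalty} gives
\[
 \frac{LX}{3E+1}\le\Delta
 \le\sum_v\lambda_v\bigl(P(B_{\mu+v})-\rho_vQ_v\bigr)
 \le4\sum_v\lambda_v\le4L\Lambda V^2.
\]
Hence $X\le4N$.

Let $x$ be the vector of states, and let
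$d_v'=\sum_{e:\alpha_{x_e}(e)=v}u_e$. The jobs with label $v$ have total
nominal size $Q_v+6Nd_v$. Of this total, at most $6Nd_v'$ is well placed on
selectors, and at most $4N$ is misplaced. By \eqref{eq:Q}, the amount on
$M_{\mu+v}$ is less than $(T_0+1)/\rho_v<Q_v+3$. Therefore
\[
    6N(d_v-d_v')<4N+3<6N,
\]
so $d_v'\ge d_v$ for every $v$. Both vectors sum to $\sum_eu_e$. Thus $d'=d$,
and $x$ is a solution.
\end{proof}

\begin{theorem}
\label{thm:hard}
Fix $0\le\varepsilon<1/11$ and $\gamma>0$. Given an instance with costs
$c_{ij}=a_iw_j$, a deadline $T$, and a budget $\widehat U$, it is strongly
NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(a)] some schedule has makespan at most $T$ and cost at most
 $\widehat U$;
\item[(b)] every schedule with makespan at most $T+\varepsilon p_{\max}$ has
 cost greater than $\widehat U$.
\end{enumerate}
This holds even if $|w_j-p_j|\le\gamma p_j$ for all $j$ and
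$a_m\le(1+\gamma)a_1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time
algorithm has error $\varepsilon p_{\max}$ for $P|C_{\max}\le T|\TMC$ or
$P|\TMC\le\widehat U|C_{\max}$ on such instances, or for $\LEX$ with
unrestricted weights.
\end{theorem}

\begin{proof}
We may assume that $\gamma$ is rational and $\gamma<1-11\varepsilon$. Then
$T+\varepsilon p_{\max}<T_0+1$, and Lemmas~\ref{lem:orientation},
\ref{lem:complete}, and~\ref{lem:sound} give the hardness. Adding a constant
$A$ to all coefficients and $AW(\J)$ to the budget changes neither case. With
$A=\lceil a_m/\gamma\rceil$, the new coefficients satisfy
$a_m\le(1+\gamma)a_1$. All data are polynomially bounded and have a
polynomially bounded common denominator, so the hardness is strong.

In case (a), an algorithm with error $\varepsilon p_{\max}$ for the deadline
or budget problem returns a schedule that refutes (b). It therefore
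distinguishes the cases.

For the lexicographic problem, we may assume that $P(\J)\le mT$, since
otherwise (a) is false. The deadline and all processing times are multiples of
$1/\Lambda$. Add $\Lambda(mT-P(\J))$ jobs with processing time $1/\Lambda$ and
weight zero. In case (a), these jobs can fill every machine exactly to $T$.
The enlarged instance then has $C^*=T$ and $Z^*(C^*)\le\widehat U$. Deleting
the added jobs from the output of the algorithm again gives a schedule that
refutes (b).
\end{proof}

\section{No efficient scheme for load-proportional costs}
\label{sec:eptas}

Without costs, error $\varepsilon p_{\max}$ is achievable in time
$f(\varepsilon)|I|^{O(1)}$ \citep{Jansen2026}. The switches show that this is
unlikely to extend to the setting of Theorem~\ref{thm:proportional}.

\begin{theorem}
\label{thm:eptas}
Let $c_{ij}=a_ip_j$. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm for
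$P|\TMC\le\widehat U|C_{\max}$ satisfies the budget and achieves makespan at
most $(1+\varepsilon)C^*(\widehat U)$ in time $f(\varepsilon)|I|^{O(1)}$, for
any computable function $f$. In particular, error $\varepsilon p_{\max}$ is
then not achievable in such time.
\end{theorem}

\begin{proof}
Let $A\in\mathbb Z_{\ge0}^{d\times E}$ and $b\in\mathbb Z_{\ge0}^d$ be given
in unary. Deciding whether $Ax=b$ has a solution $x\in\{0,1\}^E$ is
$\mathrm W[1]$-hard with parameter $d$. This is the problem
\textsc{Multidimensional Subset Sum} of \citet{Ganian2021}. We may assume that
$b_t\le\sum_eA_{te}$ for all $t$.

Use the gadget of Section~\ref{subsec:switch} with $s=d+3$, $R=4s$, $k=3$, and
no machines other than the selectors. Thus $T_0=16s+3$. The switch for column
$e$ begins with the gaps $(0,2s-1)$ and ends with $(2s-1,0)$. Between them,
for each $t\in[d]$, it has $A_{te}$ copies of the sequence
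\[
    (s+t,\,s+t+1),\ (s+t,\,s+t-1).
\]
At inner indices, $\psi_i\in\{2s-1,2s\}$, so \eqref{eq:gaps} holds. If $i-1$
and $i$ are both inner, then $r_i^0\le2s-3<\psi_{i-1}$, so
\eqref{eq:forbidden} holds. Create $E$ fill jobs of nominal size $2s-1$. For
each $t$, also create $b_t$ fill jobs of each of the nominal sizes $s+t-1$ and
$s+t+1$, and $2(\sum_eA_{te}-b_t)$ fill jobs of nominal size $s+t$.

Fill jobs have nominal size at least $s$, and gaps are less than $2s$. A
regular schedule with states $x$ therefore exists exactly when its nonzero
gaps and the nominal sizes of the fill jobs form the same multiset. The
generating polynomials of these multisets in a variable $Y$ differ by
\[
    (Y-1)^2\sum_{t=1}^d\bigl((Ax)_t-b_t\bigr)Y^{s+t-1}.
\]
Thus such a schedule exists if and only if $Ax=b$.

Let $\kappa_i=\mu+1-i$, $a_i=i$, and $p_j=w_j=\pi_j+\theta h_j+\theta^2h_j'$.
Then
\[
 Z(\sigma)=(\mu+1)P(\J)-\langle\pi\rangle-\theta\langle h\rangle
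 -\theta^2\langle h'\rangle.
\]
Set $\widehat U=(\mu+1)P(\J)-\Gamma_0-\theta\Gamma_1-\theta^2\Gamma_2
+\theta^3/2$. Choose a polynomially bounded $1/\theta$ so large that
Lemma~\ref{lem:lex} applies and $P(\J)-\pi(\J)\le1/2$. By
Lemmas~\ref{lem:switch} and~\ref{lem:lex}, a schedule with makespan less than
$T_0+1$ satisfies the budget exactly when it is regular. A regular schedule
has makespan at most $T_0+1/2$.

For $\varepsilon=1/(4T_0)$, we have $(1+\varepsilon)(T_0+1/2)<T_0+1$. An
algorithm as in the statement would therefore decide whether $Ax=b$ is
solvable. Since $\varepsilon$ depends only on $d$, this would imply
$\mathrm{FPT}=\mathrm W[1]$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For the costs $c_{ij}=a_iw_j+b_j$, the optimal cost can be attained in
polynomial time with a makespan error of $\varepsilon p_{\max}$, for every
fixed $\varepsilon>0$, when $w_j=p_j$ or when the number of distinct
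coefficients is fixed. Unless $\mathrm P=\mathrm{NP}$, no additive scheme
exists in general. For the deadline and budget problems, this remains true
when the weights are within any fixed relative distance of the processing
times. The hardness also applies to the costs $s_i+a_iw_j$ studied by
\citet{Li2026}, which contain the case $s_i=0$.

We have not determined the best possible error for arbitrary weights. Assuming
$\mathrm P\ne\mathrm{NP}$, the threshold lies between $p_{\max}/11$ and
$p_{\max}$. Our results also leave open whether additive schemes exist for the
special costs $c_{ij}=a_i+b_j$ and $c_{ij}=s_i+a_ip_j$ when the number of
machine types is unbounded.

\end{document}
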